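# A Best Pairwise Residual for the Linear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mangasarian and Ren proposed the sum $r+s$ of two natural residuals as a candidate for a best error bound for solvable linear complementarity problems. We show that, unless the matrix is positive semidefinite, $r+s$ is a global error bound only when $r$ alone is. We then show that among pairwise residuals, which include all those built from NCP functions, one has the widest range of validity: whenever any of them bounds the distance to the solution set, a single explicit residual $r+v$ does so linearly. Global error bounds follow for sufficient matrices, copositive-star matrices, and symmetric problems whose quadratic objective is bounded below on the orthant. Deciding whether $r+v$ is a global error bound is $\Pi_2^p$-complete.

## 1 Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(M,q)$ asks for $x$ with

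$$x\ge 0,\qquad w(x):=Mx+q\ge 0,\qquad x\,w(x)=0. \tag{1}$$

Throughout, its solution set $\bar X$ is assumed nonempty, and $\delta(x)$ is the distance from $x$ to $\bar X$. Write $w=w(x)$ and $\nu(x):=\|(-x,-w)_+\|$. Mangasarian and Ren [MaR93] compared the residuals

$$
\begin{aligned}
r(x)&:=\|\min\{x,w\}\|, & s(x)&:=\nu(x)+(xw)_+,\\
t(x)&:=\nu(x)+\textstyle\sum_j (x_jw_j)_+,\qquad & v(x)&:=\nu(x)+\textstyle\sum_j|x_jw_j|.
\end{aligned}
$$

They proved that $r+s$ is a global error bound when $M$ is positive semidefinite or an $R_0$-matrix, and put it forward as the best residual. We ask whether a best residual exists, in the sense of being valid for the largest set of problems, and whether it is $r+s$.

The second question has a negative answer. If $M$ is not positive semidefinite, then $r+s$ is a global error bound exactly when $r$ is (Theorem 2.3). The two classes in [MaR93] therefore contain every matrix for which $r+s$ works for all solvable $q$.

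The first question has a positive answer among *pairwise* residuals (Definition 2.2). This class contains the four residuals above and every function of the values of NCP functions, but it excludes factors such as $1+\|x\|$. Our main result, Theorem 2.1, gives an alternative for each problem. Either $r+v$ is a global error bound, or there is a ray along which every pairwise residual is constant while $\delta$ grows linearly.

We also find necessary and sufficient conditions for $r+t$, $t+t^{1/2}$, $v+v^{1/2}$ and $s+s^{1/2}$ to be global error bounds. Section 3 applies these to nonmonotone classes and determines the complexity of testing four of the bounds. It also settles a question left open in [MaR93] about $v+v^{1/2}$ for symmetric matrices.

The closest earlier results concern $r$ alone. X.-D. Luo and Tseng [LuT97] characterized the pairs $(M,q)$ for which $r$ is a global error bound. Gowda [Gow96] did the same for piecewise affine maps by means of recession functions; see also [Dol23]. Our use of directions at infinity comes from these papers and from the limiting arguments of [MaR93]. The residuals $s$, $t$ and $v$ are not piecewise affine. For residuals with product terms, the global results known to us, such as [MaSh86], [MaR93], [ZhX00] and [Che01], are sufficient conditions of monotonicity or $R_0$ type.

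We use the 1-norm; the choice of norm affects only constants. Scalar products are written $xy$, and

$$S:=M+M^T,\quad Q(x):=x\,w(x),\quad z(x):=(x,w(x)),\quad \hat d:=(d,Md).$$

For $i\in\{1,\dots,2n\}$, the *partner* $i'$ is the index with $|i-i'|=n$, and $A':=\{i' : i\in A\}$. A point $x$ is *feasible* if $z(x)\ge0$. The solution set of LCP$(M,0)$ is $H$, so $M\in R_0$ means $H=\{0\}$. The letters $c,C$ denote positive constants that may change from line to line. All error bound constants may depend on both $M$ and $q$.

## 2 Exact Conditions for Error Bounds

**Definition 2.1** *A residual is a function $e\ge0$ that vanishes on $\bar X$. It is a **global error bound** if $\delta(x)\le\tau e(x)$ for some $\tau$ and all $x\in\mathbb R^n$. It is a **local error bound** if, for some $\tau$ and $\epsilon>0$, this holds for all $x$ with $e(x)\le\epsilon$.*

**Definition 2.2** *A residual is **pairwise** if it has the form*

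$$e(x)=\Phi\big(\phi_1(x_1,w_1),\dots,\phi_n(x_n,w_n)\big),$$

*where each $\phi_j:\mathbb R^2\to\mathbb R^m$ vanishes on $\{(a,b): a\ge0,\ b\ge0,\ ab=0\}$.*

The functions $\Phi$ and $\phi_j$ need not be continuous and may depend on $M$ and $q$. Taking $\phi_j(a,b)=(\min\{a,b\},(-a)_+,(-b)_+,ab)$ shows that every residual formed from $r,s,t,v$ is pairwise. So are the Fischer–Burmeister residual and the implicit Lagrangian.

We use the following known facts.

- **(F1)** The distance to the solution set of a consistent finite system of linear equations and inequalities is at most a constant times the violation of the system [Hof52].
- **(F2)** $r$ is a local error bound [Rob81], [LuT92].
- **(F3)** $r\le n^{1/2}(t+t^{1/2})$ and $r\le C\delta$ [MaR93, Lemma 3.1 and Theorem 3.1].
- **(F4)** If $M$ is positive semidefinite, then $s+s^{1/2}$ and $r+s$ are global error bounds [MaSh86], [MaR93]. The residual $r$ is a global error bound for every solvable $q$ if and only if $M\in R_0$ [MaR93], [LuT97].

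**Definition 2.3** *For $d\in H$ let $A(d):=\{i:\hat d_i>0\}$. A point $y\in\mathbb R^n$ is **complementary** to $d$ if $z_i(y)=0$ for all $i\in A(d)'$. It is **subcomplementary** to $d$ if $z_i(y)\le0$ for all $i\in A(d)'$. The direction $d$ is **spurious** if no point of $\bar X$ is complementary to it.*

Thus $y$ is complementary to $d$ when $w_j(y)=0$ wherever $d_j>0$, and $y_j=0$ wherever $(Md)_j>0$. No sign is imposed on the other entries. Note that $A(d)\cap A(d)'=\emptyset$, and that whether $d$ is spurious depends only on $A(d)$. If $\bar x\in\bar X$ is complementary to $d$, then $\bar x+\lambda d\in\bar X$ for all $\lambda\ge0$.

Call $J\subset\{1,\dots,2n\}$ a *selection* if it contains exactly one index from each pair $\{i,i'\}$.

**Lemma 2.1** *If $d$ is spurious, then $\delta(y+\lambda d)\ge c\lambda-C-\|y\|$ for all $y$ and all $\lambda\ge0$.*

**Proof.** The set $\bar X$ is the union of the polyhedra $X_J:=\{x: z(x)\ge0,\ z_J(x)=0\}$ over all selections $J$. Let $X_J$ be nonempty. If $J\cap A(d)=\emptyset$, then $A(d)'\subset J$ and the points of $X_J$ are complementary to $d$, which is impossible. So there is $i\in J\cap A(d)$. The affine function $z_i$ vanishes on $X_J$, while $z_i(\lambda d)=\lambda\hat d_i+z_i(0)$ with $\hat d_i>0$. Hence the distance from $\lambda d$ to $X_J$ is at least $c\lambda-C$. Take the minimum over $J$ and use that $\delta$ is 1-Lipschitz. **Q.E.D.**

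The next lemma extracts a direction from a sequence. It normalizes by a chosen scale, usually $\delta(x^k)$, which can be much smaller than $\|x^k\|$.

**Lemma 2.2** *Let $\gamma_k\to\infty$ and $r(x^k)=o(\gamma_k)$. Along a subsequence there are a fixed set $A$, a constant $c>0$ and vectors $d^k\in H$ such that*

$$A(d^k)=A,\qquad \|x^k-d^k\|=o(\gamma_k),\qquad z_i(x^k)\ge c\gamma_k\quad(i\in A). \tag{2}$$

*If $\gamma_k=\delta(x^k)$, the $d^k$ are spurious.*

**Proof.** Pass to a subsequence on which each $z_i(x^k)/\gamma_k$ has a limit in $[-\infty,\infty]$. Since $|\min\{z_i,z_{i'}\}|\le r$, the smaller of the two limits in each pair is zero. Let $A$ be the set of indices with positive limit. Then $A\cap A'=\emptyset$, so the cone

$$K:=\{d:\ \hat d_i\ge0\ (i\in A),\ \ \hat d_i=0\ (i\notin A)\}$$

lies in $H$. The point $x^k$ violates the system defining $K$ by $o(\gamma_k)$, so (F1) gives $d^k\in K$ with $\|x^k-d^k\|=o(\gamma_k)$. For $i\in A$ and large $k$ we have $\hat d^k_i=z_i(x^k)+o(\gamma_k)>0$. This proves (2).

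If the $d^k$ are not spurious, one solution $\bar x$ is complementary to all of them. Then $\bar x+d^k\in\bar X$, so $\delta(x^k)\le\|x^k-d^k\|+\|\bar x\|=o(\gamma_k)$. This is impossible when $\gamma_k=\delta(x^k)$. **Q.E.D.**

**Lemma 2.3** *Let $e\ge r$ be a residual that is not a global error bound. Then there are a spurious $d$ and a sequence $x^k$ with*

$$\delta(x^k)\to\infty,\qquad e(x^k)=o(\delta(x^k)),\qquad z_i(x^k)\ge c\,\delta(x^k)\quad(i\in A(d)).$$

**Proof.** Choose $x^k$ with $\delta(x^k)>k\,e(x^k)$. With $\tau,\epsilon$ from (F2), this forces $r(x^k)>\epsilon$ for $k>\tau$. Hence $\delta(x^k)\to\infty$, and Lemma 2.2 applies with $\gamma_k=\delta(x^k)$. **Q.E.D.**

Since $r(\lambda d)\le\|q\|$ for $d\in H$ and $\lambda\ge0$, Lemmas 2.1 and 2.3 give

$$r\text{ is a global error bound}\iff\text{no direction is spurious}. \tag{3}$$

This is a form of the known criterion of [Gow96] and [LuT97]. We can now prove the main result.

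**Theorem 2.1** *The following are equivalent.*

*(a) $r+v$ is a global error bound.*

*(b) $v+v^{1/2}$ is a global error bound.*

*(c) For some pairwise residual $e$, the distance $\delta$ is bounded on every set $\{x:e(x)\le\eta\}$.*

*(d) No point of $\mathbb R^n$ is complementary to a spurious direction.*

*If they fail, there is a ray along which every pairwise residual is constant and $\delta$ grows linearly.*

**Proof.** By (F3) and $t\le v$, (a) implies (b). Clearly (b) implies (c).

Suppose that (d) fails, so that some $y$ is complementary to a spurious $d$. For large $\lambda$ and $i\in A(d)$,

$$z_i(y+\lambda d)>0,\qquad z_{i'}(y+\lambda d)=0,$$

so the corresponding $\phi_j$ vanishes. The pairs that do not meet $A(d)$ do not depend on $\lambda$. Every pairwise residual is therefore constant for large $\lambda$, while $\delta$ grows linearly by Lemma 2.1. This proves the last assertion and shows that (c) implies (d).

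Suppose that (a) fails, and apply Lemma 2.3 to $e=r+v$. For $i\in A:=A(d)$,

$$|z_{i'}(x^k)|\le\frac{v(x^k)}{z_i(x^k)}\le\frac{v(x^k)}{c\,\delta(x^k)}\to0. \tag{4}$$

The set $\{z_{A'}(y):y\in\mathbb R^n\}$ is affine and hence closed, so it contains $0$. Thus some point is complementary to the spurious direction $d$, and (d) fails. **Q.E.D.**

**Remark 2.1** Theorem 3.2 of [MaR93] turns any local error bound into a global one by multiplying it by $1+\|x\|$. When (d) fails and the local bound is pairwise, the ray above shows that no factor of order $o(\|x\|)$ can replace $1+\|x\|$.

**Theorem 2.2** *Each of $r+t$ and $t+t^{1/2}$ is a global error bound if and only if no point of $\mathbb R^n$ is subcomplementary to a spurious direction.*

**Proof.** Let $y$ be subcomplementary to a spurious $d$. For large $\lambda$, each pair of $z(y+\lambda d)$ that meets $A(d)$ consists of a positive entry and a constant nonpositive entry. The other pairs are constant. So $r$ and $t$ are eventually constant along this ray, and both bounds fail by Lemma 2.1.

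Conversely, if either bound fails, then $r+t$ fails by (F3). Apply Lemma 2.3 to $e=r+t$. As in (4), $(z_{i'}(x^k))_+\to0$ for $i\in A:=A(d)$. Hence $0$ lies in the closure of

$$\{z_{A'}(y)+b:\ y\in\mathbb R^n,\ b\ge0\}.$$

This set is a polyhedron, so it contains $0$. Some point is therefore subcomplementary to $d$. **Q.E.D.**

**Remark 2.2** The proof for $r+t$ is unchanged if $(x_jw_j)_+$ is replaced by $(x_j)_+(w_j)_+$. The penalized Fischer–Burmeister function of [CCK00] has absolute value between positive multiples of $|\min\{a,b\}|+a_+b_+$. Theorem 2.2 therefore also says exactly when its norm is a global error bound.

We turn to $s$, in which products of opposite signs can cancel. For $d\in H$ and $\lambda\ge0$ we have $dMd=0$ and $\min\{\lambda d,\lambda Md\}=0$. It follows that

$$Q(y+\lambda d)=Q(y)+\lambda(dSy+qd), \tag{5}$$

$$(r+s)(y+\lambda d)\le2\|z(y)\|+Q(y+\lambda d)_+. \tag{6}$$

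**Theorem 2.3** *Suppose that $M$ is not positive semidefinite. Exactly one of the following holds.*

*(i) No direction is spurious, and $r$ is a global error bound.*

*(ii) Spurious directions exist, and each satisfies $Sd=0$ and $qd>0$. Then $r+r^2+s$ is a global error bound, but $(r+s)+(r+s)^\beta$ is not for any $0<\beta<2$.*

*(iii) Some spurious direction satisfies $Sd\ne0$ or $qd\le0$. Then $r+s$ is bounded along a ray on which $\delta$ grows linearly.*

*In particular, $r+s$ is a global error bound if and only if $r$ is.*

**Proof.** Case (i) is (3). In case (iii), choose $y$ with $dSy+qd\le0$ and apply (5), (6) and Lemma 2.1 to the ray $y+\lambda d$.

For the negative assertion in (ii), let $d$ be any spurious direction. Choose $u$ with $uMu<0$, changing its sign if necessary so that $dSu\le0$. Choose $\theta>0$ with $uMu+\theta qd\le0$, and put

$$x(\mu):=\mu u+\theta\mu^2d,\qquad\mu>0. \tag{7}$$

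By (5),

$$Q(x(\mu))=\theta\mu^3dSu+\mu^2(uMu+\theta qd)+\mu qu\le\mu qu.$$

So $(r+s)(x(\mu))=O(\mu)$ as $\mu\to\infty$, by (6). Lemma 2.1 gives $\delta(x(\mu))\ge c\mu^2-O(\mu)$. This excludes every $\beta<2$.

It remains to prove the bound in (ii). Given $x$, let $J$ be a selection that takes a smallest entry from each pair of $z(x)$. Then $\|z_J(x)\|=r(x)$ and $\nu(x)\le2r(x)$. Apply (F1) to the cone $K_J:=\{d:\hat d\ge0,\ \hat d_J=0\}\subset H$ to obtain

$$x=d+y,\qquad d\in K_J,\qquad\|y\|\le C(1+r(x)).$$

Fix a finite set of generators of $K_J$. There are finitely many $J$, so all constants below are uniform in $x$.

**Case 1** *$K_J$ contains no spurious direction.* Some $\bar x_J\in\bar X$ is complementary to the sum of the generators, and hence to all of $K_J$. Then $\bar x_J+d\in\bar X$, so $\delta(x)\le C(1+r(x))$.

**Case 2** *$K_J$ contains a spurious direction $d^*$.* For $h\in K_J$ and $\eta>0$ we have $A(h+\eta d^*)\supset A(d^*)$, so $h+\eta d^*$ is spurious. Letting $\eta\to0$ gives $Sh=0$ and $qh\ge0$ on $K_J$.

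Let $K^0$ be the cone spanned by the generators orthogonal to $q$. Their sum is orthogonal to $q$, so it is not spurious. Hence some $\bar x_J\in\bar X$ is complementary to all of $K^0$. The remaining generators have positive scalar product with $q$, so

$$d=d^0+d^+,\qquad d^0\in K^0,\qquad\|d^+\|\le C\,qd.$$

By (5) and $Sd=0$,

$$qd=Q(x)-Q(y)\le s(x)+C(1+r(x)^2).$$

Since $\bar x_J+d^0\in\bar X$, we get $\delta(x)\le\|\bar x_J\|+\|y\|+\|d^+\|\le C(1+r(x)^2+s(x))$.

In both cases $\delta\le C(1+r^2+s)$. When $r(x)>\epsilon$, replace $1$ by $r(x)/\epsilon$. When $r(x)\le\epsilon$, use (F2). **Q.E.D.**

Recall that $M$ is *copositive* if $xMx\ge0$ for all $x\ge0$. It is *copositive-plus* if, in addition, $x\ge0$ and $xMx=0$ imply $Sx=0$.

**Corollary 2.1** *The residual $r+s$ is a global error bound for every solvable $q$ if and only if $M$ is positive semidefinite or $M\in R_0$. If $M$ is copositive-plus, then $r+r^2+s$ is a global error bound for every solvable $q$.*

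**Proof.** The first claim follows from Theorem 2.3 and (F4). For the second, (F4) lets us assume that $M$ is not positive semidefinite. Every $d\in H$ has $Sd=0$, so $qd=d\,w(\bar x)+\bar xMd$ for $\bar x\in\bar X$. The right side is nonnegative, and it vanishes only if $\bar x$ is complementary to $d$. Hence case (iii) cannot occur. **Q.E.D.**

The residual $s+s^{1/2}$ of Mangasarian and Shiau can fail even locally [MaR93]. The obstruction is described by the following condition.

**(∗)** *If $d\in H$ and $Sd\neq0$, then every feasible point complementary to $d$ lies in $\bar X$.*

**Theorem 2.4** *The residual $\sigma:=s+s^{1/2}$ is a local error bound if and only if (∗) holds. It is a global error bound if and only if either $M$ is positive semidefinite, or (∗) holds and no direction is spurious.*

**Proof.** *Necessity.* Let $d\in H$ with $Sd\ne0$, and let $y\notin\bar X$ be feasible and complementary to $d$. Then $dSy+qd=d\,w(y)+yMd=0$. For $\eta>0$ put $x:=y-\eta Sd+\lambda d$. By (5), we can choose $\lambda>0$ so large that $Q(x)\le0$. Every entry of $z(x)$ is at least the corresponding entry of $z(y)$ minus $C\eta$, so $s(x)\le C\eta$.

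Some pair of $z(y)$ has two positive entries. Hence $r(x)$ stays away from zero as $\eta\to0$, and so does $\delta(x)$ by (F3). Thus $\sigma$ is not a local error bound.

If $M$ is not positive semidefinite and some direction is spurious, the curve (7) shows that $\sigma$ is not a global error bound.

*Sufficiency.* The semidefinite case is in (F4). Assume (∗). If one of the two remaining claims fails, there are $x^k$ with $\delta(x^k)>k\sigma(x^k)$, and either $\sigma(x^k)\to0$ or no direction is spurious. Write $s_k:=s(x^k)$ and $\sigma_k:=\sigma(x^k)$.

By (F1) there are feasible $y^k$ with $\|y^k-x^k\|\le Cs_k$. Hence

$$\delta(y^k)/\sigma_k\to\infty. \tag{8}$$

Put $\gamma_k:=\|Sy^k\|$. Expanding $Q$ about $y^k$ and using feasibility gives

$$r(y^k)^2\le nQ(y^k)\le Cs_k(1+s_k+\gamma_k). \tag{9}$$

**Case 1** *$\gamma_k/(1+s_k)$ has a bounded subsequence.* Along it, $r(y^k)\le C\sigma_k$ by (9). Then (F2) or (3) gives $\delta(y^k)\le C\sigma_k$, contrary to (8).

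**Case 2** *$\gamma_k/(1+s_k)\to\infty$.* Now $Q(y^k)\le Cs_k\gamma_k$ and $r(y^k)=o(\gamma_k)$. Apply Lemma 2.2 to $y^k$. The resulting $d^k$ satisfy $\|Sd^k\|\ge\gamma_k-o(\gamma_k)>0$, and

$$0\le z_{i'}(y^k)\le Q(y^k)/(c\gamma_k)\le Cs_k\qquad(i\in A).$$

The polyhedron $P:=\{x:z(x)\ge0,\ z_{A'}(x)=0\}$ is nonempty. If no direction is spurious, this holds by definition. If $s_k\to0$, it holds because the image of the feasible set under $z_{A'}$ is closed. By (∗), $P\subset\bar X$. So (F1) gives $\delta(y^k)\le Cs_k$, again contrary to (8). **Q.E.D.**

## 3 Comparison of the Ranges of Validity

Since $r\le r+s\le r+t\le r+v$, each of these residuals is valid wherever the preceding one is. We now identify classes gained by the last two, and then show that all the inclusions are strict.

A matrix is *column sufficient* if, whenever all products $u_j(Mu)_j$ are nonpositive, they all vanish. It is *row sufficient* if $M^T$ is column sufficient, and *sufficient* if it is both. By [Val96], $M$ is sufficient if and only if, for some $\kappa\ge0$ and all $u$,

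$$\sum_j(-u_j(Mu)_j)_+\le(1+4\kappa)\sum_j(u_j(Mu)_j)_+. \tag{10}$$

A copositive matrix is *copositive-star* if $M^Td\le0$ for all $d\in H$ [Gow89]. Every copositive-plus matrix is copositive-star.

We need the following existence theorem [CoPS92, Theorem 3.8.6]: if $M$ is copositive and $qh\ge0$ for all $h\in H$, then LCP$(M,q)$ is solvable.

**Lemma 3.1** *Let $M$ be copositive, with $qh\ge0$ for all $h\in H$. Let $d\in H$ satisfy $qd=0$, and suppose that $(M^Td)_j=0$ whenever $(Md)_j=0$. Then $d$ is not spurious.*

**Proof.** The set $N:=\{j:(Md)_j=0\}$ contains the support of $d$. Every $y$ supported in $N$ satisfies $dMy=yMd=0$.

Let $h$ be a solution of LCP$(M_{NN},0)$, extended by zeros. Then $h+\lambda d\in H$ for large $\lambda$, so $qh=q(h+\lambda d)\ge0$. By the existence theorem, LCP$(M_{NN},q_N)$ has a solution. Extend it by zeros to a vector $y$.

We have $w_N(y)\ge0$ and $d\,w(y)=dMy+qd=0$, so $w(y)$ vanishes on the support of $d$. For large $\lambda$, the point $y+\lambda d$ therefore solves (1) and is complementary to $d$. **Q.E.D.**

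**Theorem 3.1** *Let LCP$(M,q)$ be solvable.*

*(a) If $M$ is sufficient or copositive-star, then $r+t$ is a global error bound.*

*(b) If $M$ is symmetric and $f(x):=\frac12xMx+qx$ is bounded below on $x\ge0$, then $r+v$ is a global error bound.*

*(c) If $d+Md>0$ for every nonzero $d\in H$, then $r+v$ is a global error bound.*

**Proof.** (a) Let $y$ be subcomplementary to $d\in H$, and let $\bar x\in\bar X$. By Theorem 2.2 it suffices to show that $d$ is not spurious.

Suppose first that $M$ is sufficient. We apply (10) to a difference of points, as is standard in interior-point analysis [KMNY91]. Put $u:=y-\bar x+\lambda d$. For $i\in A(d)$,

$$\hat u_i\hat u_{i'}=\big(z_i(y)-z_i(\bar x)+\lambda\hat d_i\big)\big(z_{i'}(y)-z_{i'}(\bar x)\big).$$

The second factor is at most $-z_{i'}(\bar x)\le0$, so these products are nonpositive for large $\lambda$. The remaining products do not depend on $\lambda$. The right side of (10) thus stays bounded as $\lambda\to\infty$. If some $z_{i'}(\bar x)$ with $i\in A(d)$ were positive, the left side would be unbounded. Hence $\bar x$ is complementary to $d$.

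Suppose next that $M$ is copositive-star. For $h\in H$,

$$0\le h\,w(\bar x)=(M^Th)\bar x+qh\le qh.$$

Since $d$ minimizes $xMx$ on the orthant, $Sd\ge0$. Together with $M^Td\le0$, this gives $(M^Td)_j=0$ whenever $(Md)_j=0$. At all other indices, $(M^Td)_j\le0$ and $y_j\le0$. Therefore

$$0\ge d\,w(y)=(M^Td)y+qd\ge qd.$$

So $qd=0$, and Lemma 3.1 applies.

(b) Boundedness of $f$ along rays from the origin shows that $M$ is copositive and that $qh\ge0$ on $H$. If $y$ is complementary to $d\in H$, then $0=d\,w(y)=yMd+qd=qd$. By symmetry Lemma 3.1 applies, so condition (d) of Theorem 2.1 holds.

(c) Let $y$ be complementary to a nonzero $d\in H$. Every pair meets $A(d)$, so for large $\lambda$ the point $y+\lambda d$ is a solution complementary to $d$. Again condition (d) of Theorem 2.1 holds. **Q.E.D.**

Part (c) shows that $r+v$ fails on a set of matrices of smaller dimension than the other three residuals do.

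**Corollary 3.1** *Let $n\ge2$. The matrices for which $r+v$ fails to be a global error bound for some solvable $q$ lie in an algebraic set of dimension $n^2-2$. For each of $r$, $r+s$ and $r+t$, the corresponding set contains a manifold of dimension $n^2-1$.*

**Proof.** If $r+v$ fails, Theorem 3.1(c) gives a nonzero $d\in H$, with support $\alpha$, and an index $j\notin\alpha$ with $(Md)_j=0$. The submatrix with rows $\alpha\cup\{j\}$ and columns $\alpha$ then has dependent columns. For each of the finitely many choices of $\alpha$ and $j$, this is an algebraic condition of codimension two.

For the second claim, consider matrices of rank $n-1$ with a right null vector $d>0$ and a left null vector $p$ having entries of both signs. They form a nonempty relatively open subset of the manifold of matrices of rank $n-1$.

Choose $q>0$ with $pq\ne0$. Then $0\in\bar X$, and $d$ is spurious because $w(x)=0$ has no solution. The range of $M$ is $p^\perp$, which contains a vector with all entries negative. So $w(y)\le0$ for some $y$. By Theorem 2.2, $r+t$ fails, and so do the smaller residuals. **Q.E.D.**

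The monotone problem $M=0$, $q=1$ separates $r$ from $r+s$. The next two examples separate the other residuals.

**Example 3.1** Let

$$M=\begin{bmatrix}0&0&0\\0&1&0\\0&3&1\end{bmatrix},\qquad q=\begin{bmatrix}1\\0\\0\end{bmatrix},\qquad\text{so that }\bar X=\{0\}.$$

At $x=(\mu^2,\mu,-\mu)$ with $\mu\ge1$ we have $w=(1,\mu,2\mu)$ and $Q(x)=0$. Thus $r+s=1+3\mu$, while $\delta\ge\mu^2$. Dividing the last row of $M$ by 3 gives a positive semidefinite matrix, so $M$ is sufficient. It is also copositive-plus. Hence $r+t$ is a global error bound and $r+s$ is not. The example also shows that scaling one row can destroy the validity of $r+s$.

**Example 3.2** Let

$$M=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad q=\begin{bmatrix}1\\1\end{bmatrix},\qquad\text{so that }\bar X=\{0\}.$$

Parts (b) and (c) of Theorem 3.1 both apply, so $r+v$ is a global error bound. At $x=(\lambda,-1)$ with $\lambda>0$, however, $r=t=1$.

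Mangasarian and Ren left open whether $v+v^{1/2}$ is a global error bound for all symmetric indefinite matrices. By Theorems 2.1 and 3.1(b), it is one whenever $f$ is bounded below on the orthant. Without that hypothesis it can fail.

**Example 3.3** Let

$$M=\begin{bmatrix}0&1&0\\1&0&1\\0&1&0\end{bmatrix},\qquad q=\begin{bmatrix}0\\0\\-1\end{bmatrix},\qquad\text{so that }\bar X=\{(0,a,0):a\ge1\}.$$

At $x=(\lambda,0,0)$ with $\lambda>0$ we have $w=(0,\lambda,-1)$. Thus $v=1$ and $\delta\ge\lambda$.

**Remark 3.1** Neither half of sufficiency is enough in Theorem 3.1(a), even for $r+v$. Consider

$$M_1=\begin{bmatrix}0&-1\\0&1\end{bmatrix},\quad q_1=\begin{bmatrix}1\\1\end{bmatrix};\qquad M_2=\begin{bmatrix}0&0&0\\-1&1&1\\-1&1&1\end{bmatrix},\quad q_2=\begin{bmatrix}0\\0\\1\end{bmatrix}.$$

The first problem comes from [MaR93]. Its matrix is column sufficient, $\bar X=\{0\}$, and $v=2$ at $x=(\lambda,1)$ for $\lambda>0$.

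The matrix $M_2$ is row sufficient, because $M_2^Tu=(u_2+u_3)(-1,1,1)$. The second problem is solved by $0$, and all its solutions have $x_3=0$. At $x=(\lambda+1,0,\lambda)$ with $\lambda>0$ we have $w=(0,-1,0)$, so $v=1$ and $\delta\ge\lambda$.

The criteria of Section 2 have the form "for every direction there is a solution". Our last result shows that they cannot be replaced by a test in NP or coNP unless the polynomial hierarchy collapses.

**Theorem 3.2** *Let $e$ be any one of $r$, $r+s$, $r+t$, $r+v$. Given integer $M$ and $q$, it is $\Pi_2^p$-complete to decide whether LCP$(M,q)$ is solvable and has $e$ as a global error bound.*

**Proof.** *Membership.* Solvability is in NP. Given $A\subset\{1,\dots,2n\}$, linear programming decides whether $A=A(d)$ for some $d\in H$, and whether a complementary or subcomplementary point exists. That $d$ is not spurious is certified by a selection $J\supset A'$ with $X_J\ne\emptyset$. Quantifying over all $A$ puts (3) and the criteria of Theorems 2.1 and 2.2 in $\Pi_2^p$. For $r+s$, first test positive semidefiniteness in polynomial time, and then use (F4) or Theorem 2.3.

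*Hardness.* It is $\Pi_2^p$-complete to decide sentences

$$\forall a_1,\dots,a_m\ \ \exists a_{m+1},\dots,a_l:\ F(a),$$

where $F$ is a Boolean formula in conjunctive normal form [Wra76]. For clause $j$, let $\ell_j(a)$ be the sum of $a_i$ over its positive literals and of $1-a_i$ over its negative literals. Form the LCP with the following variables and entries of $w$.

| variable | entry of $w$ |
|---|---|
| $a_i\ \ (0\le i\le l)$ | $1-a_i$ |
| $u_j$ (one for each clause) | $\ell_j(a)+a_0-1-u_j$ |
| $y_0$ | $a_0$ |
| $y_i\ \ (1\le i\le m)$ | $a_i+\tilde y_i$ |
| $\tilde y_i\ \ (1\le i\le m)$ | $1-a_i+y_i$ |

In every solution, $a$ is binary and $\ell_j(a)+a_0\ge1$ for all $j$. Conversely, each such $a$ gives a solution when all other variables are set to zero. Taking $a_0=1$ shows that the problem is solvable.

The set $H$ is given by $a=0$, $u=0$, $y\ge0$, $\tilde y\ge0$ and $y_i\tilde y_i=0$ for $1\le i\le m$. The set $A(d)$ is maximal when $d$ has $y_0>0$ and exactly one of $y_i,\tilde y_i$ positive for each $i\ge1$. A point is complementary to such a $d$ exactly when $a_0=0$ and, for $1\le i\le m$,

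- $a_i=0$ and $\tilde y_i=0$, if $d$ has $y_i>0$;
- $a_i=1$ and $y_i=0$, if $d$ has $\tilde y_i>0$.

Such a point always exists. A solution with this property exists exactly when the indicated values of $a_1,\dots,a_m$ extend to an assignment satisfying $F$.

If the sentence is true, no $d$ with maximal $A(d)$ is spurious, and hence no direction is. All four residuals are then global error bounds by (3). If the sentence is false, condition (d) of Theorem 2.1 fails, and none of them is. **Q.E.D.**

## 4 Conclusion

Table 1 collects the exact conditions for a fixed solvable problem. Its first row is the known criterion for $r$.

**Table 1. When each residual is a global error bound**

| Residual | Necessary and sufficient condition |
|---|---|
| $r$ | no direction is spurious |
| $s+s^{1/2}$ | $M$ is positive semidefinite, or (∗) holds and no direction is spurious |
| $r+s$ | $M$ is positive semidefinite, or no direction is spurious |
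| $r+t$, or $t+t^{1/2}$ | no point is subcomplementary to a spurious direction |
| $r+v$, or $v+v^{1/2}$, or some pairwise residual | no point is complementary to a spurious direction |

In Table 2, "global" means that the residual is a global error bound for every solvable problem in the class. "Local" means that it is always a local error bound but fails globally for some problem in the class.

**Table 2. Validity by class of problems**

| Class | $r$ | $r+s$ | $r+t$ | $r+v$ |
|---|---|---|---|---|
| $R_0$ | global | global | global | global |
| positive semidefinite | local | global | global | global |
| sufficient | local | local | global | global |
| copositive-plus or copositive-star | local | local | global | global |
| symmetric, $f$ bounded below on $x\ge0$ | local | local | local | global |
| $d+Md>0$ for all nonzero $d\in H$ | local | local | local | global |
| symmetric | local | local | local | local |
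| row sufficient or column sufficient | local | local | local | local |

Measured by range of validity, $r+v$ is a best pairwise residual. Like $r+s$, it needs no square root, and it is computed from $x$ and $Mx+q$ in $O(n)$ operations. We do not claim that it is the smallest valid residual or that it gives the smallest constant.
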